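# Approaching Optimal Multiple Importance Sampling at Every Shading Point with One Sample Each

Claude

*Autonomous unpublished manuscript*

| Method | Worst-case excess error | Case $d=2,\ \gamma=1$ |
|---|---|---|
| Balance heuristic, independent samples | order $M$ | order $M$ |
| Any estimator with techniques chosen in advance and independent samples | $\gtrsim M^{d/(2\gamma+d)}$ | $\gtrsim\sqrt M$ |
| **Balance heuristic with our sampler** | $\lesssim\max(M^{1-2\gamma/d},1)$, or $\log^3M$ if $2\gamma=d$ | $\lesssim\log^3M$ |
| Any method | $\gtrsim\max(M^{1-2\gamma/d},1)$ | $\gtrsim1$ |

*Table 1. Estimating a sum of $M$ integrals from one sample each. The excess is the mean squared error minus the sum of the $M$ optimal MIS variances. The number of techniques is fixed, and the optimal coefficients are assumed $\gamma$-Hölder in a $d$-dimensional location (Sec. 6).*

The optimal weights for multiple importance sampling (MIS) depend on integrals that change from one shading point to the next. A path tracer typically draws a single direction at a shading point and never returns, so it cannot estimate these integrals there. We show that the optimal variance can be approached without estimating anything. For any sequence of integration problems fixed in advance, we couple the technique choices so that every sample keeps exactly its usual distribution and its usual balance heuristic weight. The sampler rejects nothing and never looks at the integrands. Assuming only finite variance, we bound its variance by the sum of the pointwise optimal variances plus a ridge regression loss of the optimal coefficients, with absolute constants.

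For Hölder coefficients, the excess has the minimax rate, up to logarithms at one critical smoothness. It is polynomially smaller than the worst-case excess of every estimator that chooses its techniques in advance and samples independently. The upper bounds extend to multi-bounce path tracing, with the law of every path unchanged. The results are theoretical, and our constants are large.

CCS Concepts: • **Mathematics of computing → Probability and statistics**; • **Computing methodologies → Rendering**.

Additional Key Words and Phrases: multiple importance sampling, path tracing, control variates, vector balancing

## 1 INTRODUCTION

Multiple importance sampling [Veach and Guibas 1995] lets a Monte Carlo renderer draw on several sampling techniques for the same integral. Kondapaneni et al. [2019] found the weights that minimize its variance. These weights can be negative and can lower the variance by an order of magnitude. They are equivalent to a control variate whose coefficients solve a linear system of unknown integrals.

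Kondapaneni et al. left the extension to full global illumination open. The difficulty is that a renderer solves a different problem at every path vertex. Each vertex has its own integrand, densities and optimal coefficients, and usually receives one sample. Coefficients can be fitted to samples pooled over many vertices, but the fit inherits the noise of those samples. Different weights do not help either, since the balance heuristic is already optimal for a single sample from a randomly chosen technique [Veach 1997].

We ask how close a renderer can get to an oracle that knows the optimal coefficients *at every shading point*. Our answer keeps the balance heuristic and changes only the dependence between technique choices. We prove three results.

- **A finite-sample bound for arbitrary problems** (Theorem 5.2). For any fixed sequence of finite-variance problems, our sampler preserves the distribution of each sample. Its excess over the oracle variance is controlled by the optimal coefficients. The part of the integrand that the techniques cannot represent does not enter the excess, and no matrix has to be well conditioned.
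- **Minimax rates and a separation** (Theorems 6.1 and 6.2). For Hölder coefficients and a fixed number of techniques, no method has a better rate of excess, except possibly by logarithms in the critical case. Estimators that choose techniques in advance and sample independently are polynomially worse, even if they are biased or nonlinear.
- **An extension to whole paths** (Theorem 8.1). One sampler per bounce attains the per-vertex optimum to first order for every finite-variance path contribution. With Hölder coefficients and geometrically decaying throughput, the bound on the excess is independent of the number of bounces.

## 2 PREVIOUS WORK

*Optimal weights and control variates.* Owen and Zhou [2000] used the sampling densities as control variates, and Tan [2004] studied a likelihood estimator with the same asymptotic variance. He and Owen [2014] also optimized the allocation. Kondapaneni et al. [2019] showed that this control variate gives the optimal MIS weights. Hua et al. [2023] brought it to path tracing by sharing coefficients over spatial regions. Huh and Seo [2026] give an unbiased cross-fitted version for contextual bandits, with one coefficient vector for all contexts. Müller et al. [2020] learn spatially varying control variates with neural networks. These methods correct the estimate after sampling, whereas we leave the estimate as it is.

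*Dependent sampling.* Zhong et al. [2022] steer data collection toward under-sampled actions, and McNulty and Raban [2026] down-weight outcomes that were already drawn. Array-RQMC [L'Ecuyer et al. 2008] couples many Markov chains at each step while preserving the law of each chain. We borrow that depth-by-depth organization in Sec. 8.

*Vector balancing.* The Gram–Schmidt walk design [Harshaw et al. 2024] has variance bounded by a ridge regression loss. The form of Theorem 5.2, and the idea that a design can replace a regression, come from there. Online balancing was developed by Alweiss et al. [2021], among others. Dwivedi et al. [2019] balance multiscale features by rejecting samples. Liu et al. [2022] introduced a balancing walk with a prescribed stationary law. Aden-Ali [2026] coupled three such walks so that their steps add up to a legal step; see also Altschuler and Tikhomirov [2026]. We use both of these ideas.

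Those algorithms see a vector and then choose its sign or reject it. We can only choose a technique. The vector is drawn afterwards and must be kept. The stationary walk for this setting and its variance analysis are our main technical contributions.

## 3 MIS AT MANY SHADING POINTS

*One-sample model.* We estimate $F=\sum_{t=1}^MF_t$, where $F_t=\int_{D_t}f_t(x)\,\mathrm dx$, and call each index $t$ a *shading point*. Pixel filter weights are included in $f_t$. Point $t$ has probability densities $p_{t,1},\dots,p_{t,N}$ and positive selection probabilities $c_{t,i}$ that sum to one. Its mixture density and balance heuristic weights are

$$p_t=\sum_i c_{t,i}\,p_{t,i},\qquad w_{t,i}=\frac{c_{t,i}\,p_{t,i}}{p_t}.$$

Throughout, we assume that $f_t=0$ wherever $p_t=0$ and that $\int f_t^2/p_t<\infty$. We write $\mathrm E_t$ and $\mathrm V_t$ for mean and variance under $p_t$, so that $\mathrm E_t[w_{t,i}]=c_{t,i}$. If each $X_t$ has density $p_t$, then the balance heuristic estimator

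$$\langle F\rangle=\sum_{t=1}^M\frac{f_t(X_t)}{p_t(X_t)}\tag{1}$$

is unbiased.

*Pointwise optimum.* Define

$$V_t^o=\min_{\beta\in\mathbb R^N}\mathrm V_t\!\left[\frac{f_t}{p_t}-\beta\cdot w_t\right],\qquad V^o=\sum_tV_t^o.\tag{2}$$

Suppose that $nc_{t,i}$ independent samples were taken from each technique at point $t$. The optimal weights would then give variance $V_t^o/n$ [Kondapaneni et al. 2019, Theorem 5.2 and Eq. 16]. Thus $V^o$ charges each shading point its own optimal variance per sample.

We call any minimizer $\beta_t$ in (2) a vector of *optimal coefficients*. In the notation of that paper, one choice is $\beta_{t,i}=\alpha_i/c_{t,i}$. Adding a constant to all entries gives another minimizer. The residual $f_t/p_t-\beta_t\cdot w_t$ is uncorrelated with every $w_{t,i}$.

## 4 REVISITING THE ONE-SAMPLE MODEL

### 4.1 Motivation

Let every domain be $\{-1,1\}$ with the uniform probability measure. Take the densities $1\pm x/2$, equal selection probabilities, and $f_t(x)=1+x$. Independent sampling gives variance $M$. Alternating between the two techniques still leaves $3M/4$. Yet $V^o=0$.

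Alternation fixes how often each technique is *used*. The removable error depends instead on how much weight each technique *receives*, that is, on $Z_t=\sum_{j\le t}(w_j(X_j)-c_j)$. If $Z_t$ had bounded variance, so would the estimator in this example. The same would hold for every other integrand in the span of the densities.

### 4.2 Can feedback be unbiased?

It is natural to favor techniques that have received too little weight. A rule linear in $Z_t$ would leave the selection probabilities correct on average, but it can ask for negative probabilities. Clipping the rule generally changes its mean and biases (1). The change depends on the unknown overlaps of all earlier densities.

We resolve this by writing the imbalance as the average of four auxiliary variables. Each has a known distribution at all times, whatever the techniques are. A bounded feedback rule with mean exactly zero then becomes available.

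## 5 APPROACHING THE POINTWISE OPTIMUM

**Problem 1.** *Draw one sample at each shading point, from one of its techniques, so that $X_t$ has density $p_t$ and the variance of (1) is close to $V^o$ for many integrands at once.*

The sampler needs to be told which techniques at different points should offset each other.

*Definition 5.1.* The *tags* are vectors $e_{t,i}\in\mathbb R^J$ with $\|e_{t,i}\|_1\le1$. The *imbalance* of a sample $x$, and the *misfit* of a vector $\theta\in\mathbb R^J$, are

$$\psi_t(x)=\sum_i\big(w_{t,i}(x)-c_{t,i}\big)e_{t,i},\qquad\Delta_t(\theta)=\mathrm V_t[\beta_t\cdot w_t-\theta\cdot\psi_t].$$

For example, a tag can be the unit vector indexed by the technique and the spatial cell of the shading point. We have $\mathrm E_t[\psi_t]=0$ and $\|\psi_t\|_1\le2$. Since the $w_{t,i}$ are non-negative and sum to one, Jensen's inequality gives

$$\Delta_t(\theta)\le\sum_ic_{t,i}\,(\beta_{t,i}-\theta\cdot e_{t,i})^2.\tag{3}$$

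**Theorem 5.2.** *Fix any sequence of shading points as in Sec. 3, any tags, and a parameter $\ell\ge16$. Algorithm 1 (Sec. 7) draws one sample per point, in order, without using the integrands. It has the following properties.*

*(i) At each point, the chosen technique and the sample have the same joint law as in ordinary mixture sampling. In particular, (1) is unbiased.*

*(ii) For every $\theta\in\mathbb R^J$,*

$$\mathrm V[\langle F\rangle]\le V^o+\Big(1+\frac{15}{\ell^2}\Big)\sum_{t=1}^M\Delta_t(\theta)+(3\ell^2+640)\,\|\theta\|_2^2.\tag{4}$$

The proof is given in Appendices A and B. The constants do not depend on $M$, $N$, $J$ or the densities, and the coefficient of $V^o$ is exactly one.

The vector $\theta$ appears only in the analysis. A single run therefore satisfies (4) for every color channel and pixel filter, each with its own best $\theta$. Taking $\theta=0$ shows that the variance is never more than 6% above that of independent mixture sampling, however poor the tags. Non-negative integrands always give non-negative estimates.

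## 6 VARIANCE CONSIDERATIONS

In this section we fix $\ell=16$.

### 6.1 Spatially varying coefficients

Let $\gamma>0$ and $r=\lceil\gamma\rceil-1$. We write $\|B\|_\gamma\le H$ if all partial derivatives of $B:[0,1]^d\to\mathbb R$ of order at most $r$ are bounded by $H$, and those of order $r$ are $(\gamma-r)$-Hölder with constant $H$.

Suppose that point $t$ has a known location $s_t\in[0,1]^d$ and a known factor $\tau_t\in[-1,1]$. We assume that some choice of optimal coefficients satisfies

$$\beta_{t,i}=\tau_tB_i(s_t),\qquad\|B_i\|_\gamma\le H,\tag{5}$$

where the functions $B_i$ are unknown. The locations may be distributed in any way, and the integrands and densities may be discontinuous in $x$. For $M\ge2$, put

$$\mathcal R(M)=\begin{cases}M^{1-2\gamma/d}&2\gamma<d,\\ \log^3M&2\gamma=d,\\ 1&2\gamma>d.\end{cases}$$

**Theorem 6.1.** *There are tags, depending only on $M,d,\gamma,s_t,\tau_t$ and $i$, with $O(N\log M)$ nonzero entries per shading point, such that (5) implies*

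$$\mathrm V[\langle F\rangle]\le V^o+C_{\gamma,d}\,NH^2\,\mathcal R(M).$$

Appendix C constructs these tags on a hierarchy of dyadic cells.

### 6.2 Can any method do better?

A *method* knows all locations and densities. At each point it selects a technique, draws one fresh sample from it, and observes $X_t$ and $f_t(X_t)$. It may base its choices, and the order of the points, on everything seen so far. It returns any estimate $\hat F$, biased or not.

A method is *open-loop* if it selects all techniques before sampling and then draws the samples independently. The selection may be random or stratified. This class contains every control variate fitted to such samples, however it is fitted.

**Theorem 6.2.** *Let the $s_t$ be the cell centers of a regular grid with $M=2^{jd}$ cells, $j\ge1$. Let $N=2$, $c_{t,i}=1/2$, $\tau_t=1$ and $H=1$. There is a constant $c>0$, depending only on $\gamma$ and $d$, such that the following hold, with suprema taken over problems satisfying (5).*

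*(a) Every method has*

$$\sup\big(\mathrm E(\hat F-F)^2-V^o\big)\ge c\,\max(M^{1-2\gamma/d},1).$$

*(b) Let $1\le\sigma^2\le M$, and restrict to problems with $V_t^o=\sigma^2$ for all $t$. Every open-loop method has*

$$\sup\big(\mathrm E(\hat F-F)^2-V^o\big)\ge c\,M\,(\sigma^2/M)^{2\gamma/(2\gamma+d)}.$$

The proof is in Appendix D. Part (a) matches the rate of Theorem 6.1, up to the logarithms when $2\gamma=d$.

At $\sigma=1$, part (b) gives $M^{d/(2\gamma+d)}$, which is polynomially larger than $\mathcal R(M)$ for every $\gamma$ and $d$. The gap widens with $\sigma$. An open-loop method has to learn the coefficients through the residual noise, while our sampler never needs their values.

### 6.3 Relation to Veach's bound

Consider a single integral $I=\int f$ with $f\ge0$ and $n_i$ samples per technique. Veach [1997] bounds the variance gap between the balance heuristic and any non-negative weights by $(1/\min_in_i-1/\sum_in_i)\,I^2$. Feedback squares the dependence on the sample counts.

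**Corollary 6.3.** *Let $M\ge165$ shading points all pose the same problem, with $n_i=Mc_i$ integers, and let the tags be the standard basis of $\mathbb R^N$. Let $w^*$ be any valid MIS weights, of either sign, with finite variance $V^*$ for the counts $n_i$. Then*

$$\mathrm V[\langle F\rangle/M]\le V^*+2816\sum_i\frac{(\int w_i^*f)^2}{n_i^2}.$$

*If $f$ and $w^*$ are non-negative, the sum is at most $I^2/\min_in_i^2$.*

## 7 THE SAMPLER

### 7.1 Stationary density

Let

$$g(x)=\int_0^1(1-u)^2\cos(ux)\,\mathrm du=\frac{2(x-\sin x)}{x^3}.$$

Take independent variables $Y$ and $\Lambda$, where $Y$ has density proportional to $g^2$ and $\Lambda$ has density $e^{-|x|}/2$. Let $\mu$ be the density of $8Y+\ell\Lambda$. On $\mathbb R^J$, define

$$\pi(z)=\prod_{j=1}^J\mu(z_j),\qquad h=\nabla\log\pi.$$

Set $\kappa=2/3$, and define the numbers $r_k$ by

$$R(x)=\sum_{k\ge0}r_kx^k=\frac{(1-e^{-x})(1+\kappa x)-x}{(1-e^{-x})^2}.\tag{6}$$

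For $\|\psi\|_1\le2$, put

$$\lambda(z,\psi)=1+\kappa\,\psi\cdot h(z),\qquad\rho(z,\psi)=\sum_{k\ge0}r_k\frac{(\psi\cdot\nabla)^k\pi(z)}{\pi(z)}.\tag{7}$$

### 7.2 Algorithm

The state consists of four *walkers* $z^1,\dots,z^4\in\mathbb R^J$.

> **ALGORITHM 1: Technique selection with feedback**
>
> Draw $\zeta\sim\pi$. Set $z^1=z^2=\zeta$ and $z^3=z^4=-\zeta$. For $t=1,\dots,M$:
>
> 1. Set $v=\frac\kappa4\sum_ah(z^a)$ and $\bar e=\sum_ic_{t,i}e_{t,i}$.
> 2. Select technique $i$ with probability $c_{t,i}\,\big(1+(e_{t,i}-\bar e)\cdot v\big)$. Draw $X_t\sim p_{t,i}$ and set $\psi=\psi_t(X_t)$.
> 3. Set $\lambda_a=\lambda(z^a,\psi)$, $\bar\lambda=\frac14\sum_a\lambda_a$, $\rho_a=\rho(z^a,\psi)$ and $\delta_a=\rho_a+\bar\lambda-\lambda_a$.
> 4. Form a non-negative $4\times4$ matrix $q$ with zero diagonal, row sums $\rho_a$ and column sums $\delta_a$ (Lemma A.3).
> 5. Add $\psi$ to every walker. Then select at most one pair $(a,b)$, each with probability $q_{ab}/\bar\lambda$. If a pair is selected, add $\psi$ to $z^a$ and subtract $\psi$ from $z^b$.

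Step 5 keeps the mean of the walkers equal to the accumulated imbalance. Lemma A.1 gives $\|v\|_\infty\le1/24$. Step 2 therefore changes each selection probability by at most one twelfth of its value, and the probabilities still sum to one.

### 7.3 Overhead

We count real arithmetic operations, draws from $\mu$, and evaluations of the fixed one-dimensional functions $\mu^{(k)}/\mu$. Suppose that the tags at a point have $S$ nonzero entries in total. Only those coordinates are read or changed, and each can be initialized on first use.

The first $n$ terms of $\rho$ come from a product of at most $S$ truncated power series and cost $O(Sn^2)$. The remainder decays geometrically in $n$, and $q$ is a Lipschitz function of its marginals (Appendix A). Step 5 can thus be performed exactly by drawing one uniform number and adding terms until its outcome is certain.

The expected cost per point is $O(N+S)$. For the tags of Theorem 6.1, this is $O(N\log M)$. The sampler evaluates only the densities that the balance heuristic already needs.

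## 8 APPLICATION: PATH TRACING

Consider $M$ paths $(x_0,\dots,x_K)$ with vertices in standard Borel spaces. Their camera samples $x_0$ may have any joint law, for instance a stratified one. At depth $k$, the prefix $\bar x=(x_0,\dots,x_{k-1})$ measurably determines $N$ techniques, their selection probabilities and their tags. Under the *standard law*, $x_k$ is drawn from the mixture $p(\cdot\mid\bar x)$. Terminated paths remain in an absorbing state.

Let $G$ be the path contribution, with a finite second moment under the standard law of each path. Put $G_k=\mathrm E[G\mid x_0,\dots,x_k]$ under that law. A prefix at depth $k$ is then a shading point with integrand $G_k(\bar x,\cdot)\,p(\cdot\mid\bar x)$. Denote its optimal coefficients by $\beta_k(\bar x)$ and its optimal variance by $V_k^o(\bar x)$, and set

$$V^o_{\rm path}=\mathrm V\Big[\sum_tG_0(x_0^t)\Big]+\sum_{t=1}^M\sum_{k=1}^K\mathrm E\,V_k^o(\bar x^t).$$

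This is the variance of an ordinary path tracer that subtracts the exact optimal control variate $\beta_k\cdot(w-c)$ at every vertex.

We run an independent copy of Algorithm 1 for each depth, and let $\langle F\rangle$ be the sum of the $M$ path contributions. The paths can still be traced one after another.

**Theorem 8.1.** *Every path has its standard law, and*

$$\mathrm V[\langle F\rangle]\le V^o_{\rm path}+\sum_{k=1}^K\mathrm E\min_\theta\Big\{\Big(1+\frac{15}{\ell^2}\Big)\sum_t\Delta_{k,t}(\theta)+(3\ell^2+640)\|\theta\|_2^2\Big\},\tag{8}$$

*where $\Delta_{k,t}$ is the misfit of path $t$ at depth $k$. For $\ell=16$, this has two consequences.*

*(a) Suppose that $K$ is fixed and the camera samples have a common law that does not depend on $M$. There are tags, independent of $G$, for which $\mathrm V[\langle F\rangle]\le V^o_{\rm path}+o(M)$ for every fixed $G$.*

*(b) Suppose that $\beta_{k,i}(\bar x)=T_k(\bar x)\,B_{k,i}(s_k(\bar x))$ with $\|B_{k,i}\|_\gamma\le H$, where the factor $T_k$, a bound $|T_k|\le\bar T_k$, and the location $s_k\in[0,1]^d$ are known. There are tags for which*

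$$\mathrm V[\langle F\rangle]\le V^o_{\rm path}+C_{\gamma,d}\,NH^2\,\mathcal R(M)\sum_k\bar T_k^2.$$

The proof is in Appendix E. In light transport, $T_k$ is the path throughput and $s_k$ describes the current vertex, including its direction where that matters. The factorization in (b) then follows from the rendering equation when the techniques depend only on that vertex. Smoothness of $B_{k,i}$ is an assumption. The rate depends on the dimension of a vertex, and not on the dimension of path space.

For a fixed camera sample and constant selection probabilities, $V^o_{\rm path}/M$ is at most the optimal per-sample variance of MIS over all $N^K$ sequences of techniques. Indeed, the density ratio of such a sequence telescopes into a constant plus per-vertex control variates.

## 9 LIMITATIONS AND FUTURE WORK

*Practical use.* The smallest penalty constant in (4) is 1408, so our bound promises a gain only when many samples share similar coefficients. We have not implemented the sampler in a renderer. Its updates are sequential, and it needs normalized densities that can be evaluated even at samples with zero contribution.

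*Scope.* A sampler's shading points must not depend on its own earlier choices, which is why Sec. 8 uses one sampler per depth. The nominal selection probabilities are given and are not optimized. The separation in Theorem 6.2 concerns the excess over $V^o$, not the ratio of total variances, and part (b) does not cover quasi-Monte Carlo sample points. The correct power of the logarithm at $2\gamma=d$ remains open.

## 10 CONCLUSION

With one sample per shading point, the balance heuristic can approach the variance of pointwise optimal MIS while every sample keeps its usual distribution. It suffices to couple the technique choices. For Hölder coefficients, this achieves the minimax rate of excess variance, up to logarithms in the critical case, and no open-loop method matches that rate. The construction applies at every bounce of a path tracer.

## REFERENCES

Ishaq Aden-Ali. 2026. Optimal Online Discrepancy Minimization in Linear Time. arXiv:2607.04388.

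Dylan J. Altschuler and Konstantin Tikhomirov. 2026. Online Beck–Fiala Down to Logarithmic Sparsity. arXiv:2607.14238.

Ryan Alweiss, Yang P. Liu, and Mehtaab Sawhney. 2021. Discrepancy Minimization via a Self-Balancing Walk. In *Proc. STOC*. 14–20.

Raaz Dwivedi, Ohad N. Feldheim, Ori Gurel-Gurevich, and Aaditya Ramdas. 2019. The Power of Online Thinning in Reducing Discrepancy. *Probab. Theory Related Fields* 174.

Christopher Harshaw, Fredrik Sävje, Daniel A. Spielman, and Peng Zhang. 2024. Balancing Covariates in Randomized Experiments with the Gram–Schmidt Walk Design. *J. Amer. Statist. Assoc.* 119.

Hera Y. He and Art B. Owen. 2014. Optimal Mixture Weights in Multiple Importance Sampling. arXiv:1411.3954.

Qingqin Hua, Pascal Grittmann, and Philipp Slusallek. 2023. Revisiting Controlled Mixture Sampling for Rendering Applications. *ACM Trans. Graph.* 42, 4.

Joon Suk Huh and Junghoon Seo. 2026. Variational Approach to Optimal IPS Estimator for Multi-logger Off-Policy Evaluation. arXiv:2611.11712.

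Ivo Kondapaneni, Petr Vévoda, Pascal Grittmann, Tomáš Skřivan, Philipp Slusallek, and Jaroslav Křivánek. 2019. Optimal Multiple Importance Sampling. *ACM Trans. Graph.* 38, 4, Article 37.

Pierre L'Ecuyer, Christian Lécot, and Bruno Tuffin. 2008. A Randomized Quasi-Monte Carlo Simulation Method for Markov Chains. *Operations Research* 56, 4.

Yang P. Liu, Ashwin Sah, and Mehtaab Sawhney. 2022. A Gaussian Fixed Point Random Walk. In *Proc. ITCS*. Article 101.

Zachary McNulty and Daniel Raban. 2026. Self-Balancing Sequential Sampling: Fast Convergence with Controlled Predictability. arXiv:2607.20818.

Thomas Müller, Fabrice Rousselle, Jan Novák, and Alexander Keller. 2020. Neural Control Variates. arXiv:2006.01524.

Art Owen and Yi Zhou. 2000. Safe and Effective Importance Sampling. *J. Amer. Statist. Assoc.* 95, 135–143.

Zhiqiang Tan. 2004. On a Likelihood Approach for Monte Carlo Integration. *J. Amer. Statist. Assoc.* 99.

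Alexandre B. Tsybakov. 2009. *Introduction to Nonparametric Estimation.* Springer.

Eric Veach. 1997. *Robust Monte Carlo Methods for Light Transport Simulation.* Ph.D. Dissertation. Stanford University.

Eric Veach and Leonidas J. Guibas. 1995. Optimally Combining Sampling Techniques for Monte Carlo Rendering. In *Proc. SIGGRAPH*. 419–428.

Rujie Zhong, Duohan Zhang, Lukas Schäfer, Stefano V. Albrecht, and Josiah P. Hanna. 2022. Robust On-Policy Sampling for Data-Efficient Policy Evaluation in Reinforcement Learning. In *Proc. NeurIPS*.

## A PROPERTIES OF THE WALKERS

**Lemma A.1.** *The density $\mu$ is even, positive and smooth, with variance $2\ell^2+1280/3$. It satisfies $|\mu'|\le\mu/\ell$, and $|\mu^{(k)}|\le2^{-k}\mu$ for all $k\ge0$.*

*Proof.* For $|x|\le4$, the inequality $\cos y\ge1-y^2/2$ gives $g(x)\ge1/3-x^2/60\ge1/15$. For $|x|\ge4$, the closed form gives $g(x)\ge3/(2x^2)$.

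Fix $k\ge1$ and let $P(u)=u^k(1-u)^2$. Then $g^{(k)}(x)=\int_0^1P(u)\cos(ux+\phi_k)\,\mathrm du$ for a constant phase $\phi_k$, so $|g^{(k)}|\le1/12$. Since $P(0)=P(1)=P'(1)=0$, two integrations by parts give

$$x^2|g^{(k)}(x)|\le|P'(0)|+\int_0^1|P''|.$$

For $k=1$, the right side equals $8/3$. For $k\ge2$, the function $P'=ku^{k-1}(1-u)^2-2u^k(1-u)$ vanishes at both endpoints and lies in $[-1/2,1/2]$. It has at most three monotone pieces, because $P''$ is $u^{k-2}$ times a quadratic. The right side is therefore at most 2.

It follows that $|g^{(k)}|\le2g\le2^kg$ for $k\ge1$. Leibniz's rule gives $|(g^2)^{(k)}|\le4^kg^2$. Scaling by 8 turns this factor into $2^{-k}$, and convolution with a probability density preserves the inequality. Differentiating the Laplace factor of the convolution instead gives $|\mu'|\le\mu/\ell$.

Finally, $g$ is the Fourier transform of $(1-|u|)_+^2/2$. By Plancherel's theorem,

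$$\mathrm E\,Y^2=\frac{\int_0^14(1-u)^2\,\mathrm du}{\int_0^1(1-u)^4\,\mathrm du}=\frac{20}3,$$

which gives the stated variance. ∎

For $\|\psi\|_1\le2$, define the jump operator

$$L_\psi u(z)=(\lambda-2\rho)\,\big(u(z+\psi)-u(z)\big)+\rho\,\big(u(z+2\psi)-u(z)\big),$$

with $\lambda$ and $\rho$ evaluated at $(z,\psi)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. The next lemma shows that the effect of $L_\psi$ on $\pi$ is *linear* in $\psi$. It therefore averages to zero under any techniques.

**Lemma A.2.** *We have $11/12\le\lambda\le13/12$ and $1/8\le\rho\le5/24$. For every $u\in L^2(\pi)$,*

$$\int L_\psi u\;\pi\,\mathrm dz=-\langle u,\psi\cdot h\rangle.\tag{9}$$

*Proof.* Lemma A.1 gives $|\psi\cdot h|\le2/\ell\le1/8$, which bounds $\lambda$. Let $T=\psi\cdot\nabla$. By the multinomial theorem,

$$|T^k\pi|\le(\|\psi\|_1/2)^k\,\pi\le\pi.\tag{10}$$

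The function $W(x)=1/(1-e^{-x})$ satisfies $W'=W-W^2$, so $R=(1-x/3)W+xW'$. Its Bernoulli expansion is $W=1/x+1/2+\sum_{k\ge1}a_kx^{2k-1}$, where $a_1=1/12$ and $|a_k|\le36^{1-k}/12$. Hence

$$R(x)=\frac16-\frac{x^2}{36}+\sum_{k\ge2}a_k\Big(2kx^{2k-1}-\frac{x^{2k}}3\Big),$$

and

$$\sum_{k\ge1}|r_k|\le\frac1{36}+\frac1{12}\sum_{k\ge2}\Big(2k+\frac13\Big)36^{1-k}<\frac1{24}.$$

Together with (10), this bounds $\rho$.

Equation (6) rearranges to

$$(e^{-x}-1)\big(1+\kappa x-2R(x)\big)+(e^{-2x}-1)R(x)=-x.$$

Substitute $T$ for $x$ and apply both sides to $\pi$. By (10), all series converge absolutely and uniformly, and Taylor's theorem identifies $e^{-jT}$ with translation by $-j\psi$. Writing $A_1=(\lambda-2\rho)\pi$ and $A_2=\rho\pi$, we obtain

$$A_1(z-\psi)-A_1(z)+A_2(z-2\psi)-A_2(z)=-T\pi(z).$$

Multiplying by $u$ and integrating gives (9). All terms are integrable because $\pi(z-\psi)\le e^{1/8}\pi(z)$. ∎

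**Lemma A.3.** *The matrix $q$ in Algorithm 1 exists, can be chosen as a Lipschitz function of its marginals, and has total mass less than $\bar\lambda$.*

*Proof.* Lemma A.2 gives $|\bar\lambda-\lambda_a|\le\frac34\cdot\frac16=\frac18$, so $0\le\delta_a\le1/3$. The two marginals have the same total $m$, and $1/2\le m\le5/6<\bar\lambda$. Also $\delta_a\le3/8\le\sum_{b\ne a}\rho_b$, so $\rho_a+\delta_a\le m$.

Start from $q_{ab}=\rho_a\delta_b/m$. For each $a$ in turn, run through the pairs $(b,b')$ with $b,b'\ne a$. Subtract $\min(q_{aa},q_{bb'})$ from the entries $(a,a)$ and $(b,b')$, and add it to $(a,b')$ and $(b,a)$.

These operations preserve the marginals and never increase a diagonal entry. The mass outside row $a$ and column $a$ equals $m-\rho_a-\delta_a+q_{aa}\ge q_{aa}$, so $q_{aa}$ reaches zero. The construction is a fixed finite sequence of Lipschitz operations. ∎

## B PROOF OF THEOREM 5.2 AND COROLLARY 6.3

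Let $z_t^a$ be walker $a$ after step $t$, and let $\mathcal F_t$ be the history up to that step.

*Exact marginals.* Given $\mathcal F_{t-1}$, the sample $X_t$ has density

$$\sum_ic_{t,i}\big(1+(e_{t,i}-\bar e)\cdot v\big)p_{t,i}=p_t\,(1+\psi_t\cdot v)=p_t\,\bar\lambda.$$

Given also $X_t$, walker $a$ moves by $0$, $\psi$ or $2\psi$. The respective probabilities are $\delta_a/\bar\lambda$, $(\lambda_a-2\rho_a)/\bar\lambda$ and $\rho_a/\bar\lambda$. The factor $\bar\lambda$ cancels in the jump terms. Thus, for $y\in L^2(p_t)$ and $u\in L^2(\pi)$,

$$\mathrm E[y(X_t)u(z_t^a)\mid\mathcal F_{t-1}]=\mathrm E_t\big[y\,(1+\psi_t\cdot v)\big]\,u(z^a_{t-1})+\mathrm E_t\big[y\,L_{\psi_t}u(z_{t-1}^a)\big].\tag{11}$$

Take $y=1$. Each walker is then a Markov chain with respect to $(\mathcal F_t)$, with transition operator $P_tu=u+\mathrm E_t[L_{\psi_t}u]$. By (9) and $\mathrm E_t\psi_t=0$, this operator preserves $\pi$.

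Since $\pi$ is even, every walker starts with law $\pi$ and hence keeps it. Therefore $\mathrm E\,v=\kappa\int\nabla\pi=0$ at every step. Technique $i$ is selected with probability $c_{t,i}$, and the sample is then drawn from $p_{t,i}$. This proves (i).

We also record that, given $\mathcal F_{t-1}$, walker $a$ stays in place with probability at least

$$\mathrm E_t[\delta_a]=\mathrm E_t[\rho_a]\ge1/8.\tag{12}$$

*Decomposition of the error.* Fix $\theta$, and put

$$y_t=f_t/p_t-F_t-\theta\cdot\psi_t,\qquad b_t=\mathrm E_t[y_t\psi_t],\qquad h_t=b_t\cdot h.$$

The residual in (2) is uncorrelated with $w_t$, which gives

$$\mathrm E_ty_t=0,\qquad\mathrm E_ty_t^2=V_t^o+\Delta_t(\theta),\qquad\|b_t\|_2^2\le\Delta_t(\theta).\tag{13}$$

For the last claim, let $\nu$ be a unit vector. Then $\nu\cdot b_t$ is the covariance of $\beta_t\cdot w_t-\theta\cdot\psi_t$ with $\sum_iw_{t,i}\,\nu\cdot e_{t,i}$. The latter lies in $[-1,1]$, so Cauchy–Schwarz applies.

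For $u\in L^2(\pi)$, write $\bar u(t)=\frac14\sum_au(z_t^a)$, and define the symmetric form

$$[u,u']_t=\langle u,u'\rangle-\kappa\,\mathrm E[\bar u(t)\,\bar u'(t)].$$

Jensen's inequality gives $0\le[u,u]_t\le\|u\|^2$, and hence $|[u,u']_t|\le\|u\|\,\|u'\|$. From (11) and (9),

$$\mathrm E[y_t(X_t)\mid\mathcal F_{t-1}]=\kappa\,\bar h_t(t-1),\qquad\mathrm E[y_t(X_t)\,\bar u(t)]=-[h_t,u]_{t-1}.\tag{14}$$

Define $U_M(z)=\theta\cdot z/\kappa$ and $U_{t-1}=h_t+P_tU_t$. These functions lie in $L^2(\pi)$. The final mean of the walkers is $\sum_t\psi_t(X_t)$, so

$$\langle F\rangle-F=\sum_ty_t(X_t)+\kappa\,\bar U_M(M).$$

By (14) and backward induction, the terms following $y_t(X_t)$ have total conditional mean $\kappa\bar U_t(t)$ given $\mathcal F_t$. Expanding the square and using (i) and (14) yields

$$\mathrm V[\langle F\rangle]=\sum_t\mathrm E_ty_t^2+\kappa^2\,\mathrm E\,\bar U_M(M)^2-2\kappa\sum_t[h_t,U_t]_{t-1}.\tag{15}$$

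*Control of the cross terms.* Let

$$S^a=\sum_th_t(z^a_{t-1})+U_M(z_M^a),\qquad\bar S=\frac14\sum_aS^a.$$

The number $\Omega=\mathrm E(S^a)^2$ is the same for all $a$, and $\mathrm E\bar S^2\le\Omega$. Expanding both squares with the Markov property gives

$$(1-\kappa)\Omega\le\Omega-\kappa\,\mathrm E\bar S^2=[U_M,U_M]_M+\sum_t[h_t,\,h_t+2P_tU_t]_{t-1}.$$

Multiply this by $\kappa$ and add it to (15). With $\Gamma=\sum_t\|h_t\|^2$, we get

$$\mathrm V[\langle F\rangle]+\kappa(1-\kappa)\Omega\le\sum_t\mathrm E_ty_t^2+\kappa\|U_M\|^2+\kappa\Gamma+2\kappa\sum_t\|h_t\|\,\|P_tU_t-U_t\|.\tag{16}$$

If a random variable $\xi$ vanishes with probability at least $1/8$, then $(\mathrm E\xi)^2\le\frac78\mathrm E\xi^2$, and so $(\mathrm E\xi)^2\le7\,\mathrm V[\xi]$. By (12), this applies to $\xi=U_t(z_t^a)-U_t(z_{t-1}^a)$ given $\mathcal F_{t-1}$. Moreover,

$$S^a=U_0(z_0^a)+\sum_t\big(U_t(z_t^a)-P_tU_t(z^a_{t-1})\big)$$

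is a sum of orthogonal terms. Therefore $\sum_t\|P_tU_t-U_t\|^2\le7\Omega$. The last term of (16) is then at most

$$2\kappa\sqrt{7\Gamma\Omega}\le\kappa(1-\kappa)\Omega+\frac{7\kappa}{1-\kappa}\Gamma=\kappa(1-\kappa)\Omega+14\Gamma.$$

Under $\pi$, the coordinates of $h$ are independent, centered and bounded by $1/\ell$. Hence $\Gamma\le\ell^{-2}\sum_t\|b_t\|_2^2$. Lemma A.1 also gives $\kappa\|U_M\|^2=(3\ell^2+640)\|\theta\|_2^2$. Substituting into (16),

$$\mathrm V[\langle F\rangle]\le V^o+\sum_t\Delta_t(\theta)+\frac{15}{\ell^2}\sum_t\|b_t\|_2^2+(3\ell^2+640)\|\theta\|_2^2.\tag{17}$$

With (13), this proves (ii). ∎

*Proof of Corollary 6.3.* Let $\Sigma$ be the covariance matrix of $w$ under $p$, and put $\varepsilon=15/256$ and $C=1408$. Here $b_t=\Sigma(\beta-\theta)$, so (17) reads

$$\mathrm V[\langle F\rangle]-V^o\le\min_\theta\big\{M(\beta-\theta)^{\mathsf T}(\Sigma+\varepsilon\Sigma^2)(\beta-\theta)+C\|\theta\|_2^2\big\}.$$

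Directions in the null space of $\Sigma$ contribute zero. An eigendirection with eigenvalue $\eta>0$ contributes the squared component of $\beta$ divided by

$$\frac1{M\eta(1+\varepsilon\eta)}+\frac1C\ \ge\ \frac1{M\eta}-\frac\varepsilon M+\frac1C\ \ge\ \frac1{M\eta}+\frac1{2C},$$

where we used $M\ge2\varepsilon C=165$. The last expression is the divisor for the same minimization with $\varepsilon=0$ and penalty $2C$. Hence, for every $\theta$,

$$\mathrm V[\langle F\rangle]\le M\,\mathrm V_p[f/p-\theta\cdot w]+2C\|\theta\|_2^2.$$

Take $\theta_i=\alpha_i/c_i$ with $\alpha_i=\int w_i^*f$. Pointwise Cauchy–Schwarz gives

$$V^*=\sum_i\int\frac{(w_i^*f-\alpha_ip_i)^2}{n_ip_i}\ge\int\frac{(f-\sum_i\alpha_ip_i)^2}{Mp}=\frac1M\,\mathrm V_p[f/p-\theta\cdot w].$$

Dividing the previous bound by $M^2$ proves the inequality. For non-negative $f$ and $w^*$, the $\alpha_i$ are non-negative and sum to $I$, which gives the final claim. ∎

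## C PROOF OF THEOREM 6.1

Use the dyadic cubes of levels $l=0,\dots,L$, where $L=\lceil(\log_2M)/d\rceil$. Give level $l$ the weight

$$\omega_l=\frac15\Big(\frac1{(1+l)^2}+\frac1{(1+L-l)^2}+\frac1{L+1}\Big).$$

These weights sum to less than one. Let $n$ be the number of monomials of degree at most $r$ in $d$ variables. The tag coordinates are indexed by a cube, a technique and such a monomial.

For each level $l$, let $Q$ be the cube containing $s_t$, and let $u\in[0,1]^d$ be the local coordinates of $s_t$ in $Q$. Set the entry $(Q,i,u^\nu)$ of $e_{t,i}$ to $\tau_t\,\omega_l\,u^\nu/n$. All other entries are zero. Then $\|e_{t,i}\|_1\le1$, and each point has at most $Nn(L+1)$ nonzero entries.

Below, $C$ denotes constants depending only on $\gamma$ and $d$. Let $P_{Q,i}$ be the degree-$r$ Taylor polynomial of $B_i$ at the center of $Q$. On a cube of level $l$, we have $|B_i-P_{Q,i}|\le CH2^{-l\gamma}$.

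The difference between $P_{Q,i}$ and the polynomial of the parent cube, taken as zero at the root, is therefore bounded by $CH2^{-l\gamma}$ on $Q$. By equivalence of norms on polynomials, so are its coefficients in local coordinates. Let the entries of $\theta$ be these coefficients multiplied by $n/\omega_l$.

The sum $\theta\cdot e_{t,i}$ telescopes to $\tau_tP_{Q,i}(s_t)$, where $Q$ is the level-$L$ cube containing $s_t$. Using (3),

$$\sum_t\Delta_t(\theta)\le CH^2M^{1-2\gamma/d},\qquad\|\theta\|_2^2\le CNH^2\sum_{l=0}^L\frac{2^{l(d-2\gamma)}}{\omega_l^2}.$$

Bound $\omega_l$ from below by its first term if $2\gamma>d$, by its second if $2\gamma<d$, and by its third if $2\gamma=d$. In each case the last sum is at most $C\mathcal R(M)$. Theorem 5.2 completes the proof. ∎

## D PROOF OF THEOREM 6.2

We use the standard construction from disjoint bumps [Tsybakov 2009]. Fix a smooth function $\varphi$ with $0\le\varphi\le1$ that is compactly supported in $(0,1)^d$ and positive on $[1/4,3/4]^d$. For a power of two $k\le M^{1/d}$, divide the unit cube into $k^d$ cubes $Q$. Let $\varphi_Q$ be $k^{-\gamma}$ times the copy of $\varphi$ rescaled to $Q$.

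After multiplying $\varphi$ by a small constant, we have $\|\sum_Q\xi_Q\varphi_Q\|_\gamma\le1$ for all $k$ and all $|\xi_Q|\le1$. Write $\varphi_t=\varphi_Q(s_t)$ for $s_t\in Q$. At least a fraction $2^{-d}$ of the grid points have local coordinates in $[1/4,3/4]^d$, so

$$\sum_t\varphi_t^2\ge cMk^{-2\gamma}.\tag{18}$$

Except in the second half of part (a), every domain is $\{-1,1\}\times[0,1)$ with the uniform probability measure. Its points are $(\chi,u)$, and the two densities are $1\pm\chi/2$. Thus $p_t=1$ and $w_{t,1}-w_{t,2}=\chi/2$.

*Part (a).* Take $k=M^{1/d}$ and independent uniform signs $\xi_t^+,\xi_t^-$. Set $f_t(\chi,u)=\varphi_t\xi_t^\chi/2$. Then $V_t^o=0$, and (5) holds with $\beta_{t,1}=-\beta_{t,2}=\varphi_t(\xi_t^+-\xi_t^-)/2$.

We have $F_t=\varphi_t(\xi_t^++\xi_t^-)/4$, and a method sees only one of the two signs at each point. Given its observations, the unseen signs remain independent and uniform. Its average squared error is therefore at least $\sum_t\varphi_t^2/16\ge cM^{1-2\gamma/d}$.

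For the constant lower bound, use the domain $[0,2]$ and, at every point, the two densities

$$q_1=(1-1/M)\mathbf 1_{[0,1]}+M^{-1}\mathbf 1_{(1,2]},\qquad q_2=\mathbf 1_{[0,1]}.$$

Compare the problem with all $f_t=q_1/2$ to the problem with all $f_t=(1-1/M)q_2/2$. Both have $V^o=0$ and satisfy (5) with constant coefficients. The integrands agree on $[0,1]$, while the totals $F$ differ by $1/2$.

For any method, all samples lie in $[0,1]$ with probability at least $(1-1/M)^M\ge1/4$. On this event the observations have the same law in both problems. One of the two mean squared errors is thus at least $1/64$.

*Part (b).* Let $k$ be the smallest power of two with $k^{2\gamma+d}\ge M/\sigma^2$. Then $k\le M^{1/d}$ and $k\le2(M/\sigma^2)^{1/(2\gamma+d)}$.

Independently draw uniform signs $\xi_Q$, uniform shifts $o_t\in[0,1)$, and $m\sim\mathcal N(0,A)$. With $\Phi$ the standard normal distribution function, set, for $s_t\in Q$,

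$$f_t(\chi,u)=m+\xi_Q\varphi_t\chi/2+\sigma\,\Phi^{-1}\big((u+o_t)\bmod1\big).$$

Every such problem satisfies (5), with $V_t^o=\sigma^2$ and $F=Mm$.

For an open-loop method, the technique choices and sample positions are independent of $m$, the signs and the shifts. Its data $\mathcal D$ consist of these choices and positions, together with

$$Y_t=m+\xi_Q\varphi_t\chi_t/2+\sigma N_t.$$

Because of the shifts, the $N_t$ are independent standard normal variables, independent of the choices, the positions, $m$ and $\xi$.

Put $S_Q=\sum_{s_t\in Q}\varphi_t\chi_t/2$ and $\eta=MA/(MA+\sigma^2)$. Given $\mathcal D$ and $\xi$, the total $F$ is normal with variance $\eta M\sigma^2$ and mean $\eta\,(\sum_tY_t-\sum_Q\xi_QS_Q)$. By the law of total variance, the average squared error of any estimate is at least

$$\eta M\sigma^2+\eta^2\,\mathrm E\,\mathrm V\Big[\sum_Q\xi_QS_Q\,\Big|\,\mathcal D\Big]\ \ge\ \eta M\sigma^2+\eta^2\sum_Q\mathrm E\big[S_Q^2\,\mathrm V[\xi_Q\mid\mathcal D,m]\big].\tag{19}$$

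Here we used that revealing $m$ cannot increase the expected conditional variance, and that the signs are independent given $\mathcal D$ and $m$.

Now condition on the choices, the positions and $m$. The sign $\xi_Q$ is observed in Gaussian noise, with squared signal-to-noise ratio

$$\sum_{s_t\in Q}\frac{\varphi_t^2}{4\sigma^2}\le\frac{Mk^{-d-2\gamma}}{\sigma^2}\le1.$$

Every test for this sign errs with probability at least $\Phi(-1)$. An estimate of the wrong sign has squared error at least one. Hence $\mathrm V[\xi_Q\mid\mathcal D,m]$ has conditional mean at least $\Phi(-1)$.

Given the technique choices, the $\chi_t$ are independent with variance $3/4$. Therefore $\mathrm E\,S_Q^2\ge\frac3{16}\sum_{s_t\in Q}\varphi_t^2$. Letting $A\to\infty$ in (19) and using (18), the worst-case mean squared error is at least $M\sigma^2+cMk^{-2\gamma}$. The upper bound on $k$ gives the claim. ∎

## E PROOF OF THEOREM 8.1

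Let $\mathcal G_k$ be generated by the vertices of depth at most $k$ on all $M$ paths. The sampler for depth $k$ does not affect smaller depths. Given $\mathcal G_{k-1}$, it therefore faces a fixed sequence of shading points, and Theorem 5.2 applies.

By part (i) of that theorem, $x_k^t$ has conditional density $p(\cdot\mid\bar x^t)$ given $\mathcal G_{k-1}$. Induction on $k$ shows that every path has its standard law. It also follows that $Z_k=\sum_tG_k(x_0^t,\dots,x_k^t)$ is a square-integrable martingale for $(\mathcal G_k)$, with $Z_K=\langle F\rangle$. Hence

$$\mathrm V[\langle F\rangle]=\mathrm V[Z_0]+\sum_{k=1}^K\mathrm E\,\mathrm V[Z_k\mid\mathcal G_{k-1}].$$

Applying (4) to each conditional variance gives (8).

*Part (a).* For each depth, fix a nested sequence of finite partitions of the prefix space that starts with the trivial partition and generates the Borel $\sigma$-algebra. Among the first $M$ of these, use the finest with at most $\sqrt M$ cells. Let each tag be the unit vector indexed by the cell and the technique.

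Fix $k$ and $\varepsilon>0$. A measurable choice of $\beta_k$ is given by the pseudoinverse solution of (2). For a coefficient function $\beta'$, consider the seminorm of $\beta_k-\beta'$ defined by

$$\big(\mathrm E\,\mathrm V[(\beta_k-\beta')\cdot w\mid\bar x]\big)^{1/2}.$$

It tends to zero along the truncations $\beta'=\beta_k\mathbf 1\{\|\beta_k\|_2\le n\}$, by dominated convergence, since $\mathrm V[\beta_k\cdot w\mid\bar x]\le\mathrm V[G_k\mid\bar x]$. By martingale convergence, each truncation is an $L^2$ limit of bounded functions that are constant on the cells of one of the partitions. The $L^2$ norm dominates the seminorm. So some bounded $\beta'$ of this kind makes the squared seminorm at most $\varepsilon$.

For all large $M$, this $\beta'$ is constant on the cells in use. Take its cell values as $\theta$. Then $\mathrm E\sum_t\Delta_{k,t}(\theta)\le\varepsilon M$ and $\|\theta\|_2^2=O(\sqrt M)$. As $\varepsilon$ was arbitrary, each of the $K$ terms in (8) is $o(M)$.

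*Part (b).* Apply Theorem 6.1 to each conditional variance, with $\tau_t=T_k(\bar x^t)/\bar T_k$ and Hölder bound $\bar T_kH$. If $\bar T_k=0$, use $\tau_t=0$. Summing over $k$ gives the claim. ∎
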